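\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inner}[2]{\left\langle #1,\, #2 \right\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\spn}{span}

\title{The Runtime Complexity of Convex Optimization\\ with Unlimited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional runtime lower bounds for first-order convex optimization. At accuracy $\epsilon\le 2^{-d}$, every deterministic method needs $\tilde\Omega(d^3\log 1/\epsilon)$ operations on $O(\log 1/\epsilon)$-bit words, however much memory it has. This matches cutting-plane methods. Already at inverse-polynomial accuracy, a query-optimal deterministic method needs $\tilde\Omega(d)$ operations on whole vectors per query. We also prove lower bounds for randomized methods with a separation oracle.
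\end{abstract}

\section{Introduction}
We study the time needed to find an $\epsilon$-suboptimal solution of
\begin{equation}\label{eq:problem}
\min_{x\in\R^d:\norm{x}\le 1}F(x),
\end{equation}
where $F$ is convex and $1$-Lipschitz, and an oracle returns exact values and subgradients. For small $\epsilon$ the optimal number of queries is $\Theta(d\log 1/\epsilon)$ \citep{ny83}. The fastest cutting-plane methods attain it with $O(d^2)$ arithmetic operations per query \citep{jlsw20,og26}, whereas a step of gradient descent takes $O(d)$.

\citet{ws19} asked whether a simple method can be query optimal. Their concern was runtime, but since runtime lower bounds are difficult, they posed the question in terms of memory. We now know that nearly quadratic memory is necessary. This leaves the original concern open, because a method could store many gradients and consult only a few of them in each iteration. So we ask: \textbf{if memory is free, can a query-optimal method have iterations as cheap as those of gradient descent? Can any method be faster overall than cutting planes?}

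For deterministic methods at high accuracy, we show that both answers are no, up to logarithmic factors. The proof counts memory accesses and uses no complexity assumption.

\section{Problem Formulation}
We add a random-access memory to the encoders and decoders of \citet{ws19}, and count accesses to it as in the cell-probe model \citep{yao81}. An algorithm has an $M$-bit \emph{register} and an \emph{external memory} of $2^w$ cells, each holding $w$ bits. Their initial contents are arbitrary but independent of $F$, so preprocessing is free.

In iteration $i=1,\dots,T$, a decoder maps the register $\mu_i$ to a query $x_i=\phi_i(\mu_i)\in\R^d$. An encoder then receives $\mu_i$, $F(x_i)$ and a subgradient at $x_i$. It adaptively \emph{probes} cells of the external memory, reading and possibly overwriting each, and produces $\mu_{i+1}$. The output is $x_{T+1}=\phi_{T+1}(\mu_{T+1})$. Encoders and decoders may do arbitrary computations on real numbers. We write $P$ for the maximum total number of probes. The model of \citet{ws19} is the case $P=0$.

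An algorithm \emph{solves} \eqref{eq:problem} if its output is $\epsilon$-suboptimal for every convex $1$-Lipschitz $F:\R^d\to\R$ with a minimizer in the unit ball, and every valid choice of subgradients. Throughout, we set
\begin{equation}
L=\lceil\log_2 1/\epsilon\rceil,\qquad \ell=\log_2(dL),\qquad \Delta=dL\cdot\min\{d/w,\ 1/\ell\},
\end{equation}
and assume $w\ge L$. Tildes hide powers of $\ell$. Two special cases are of most interest.

\paragraph{Word machines.} Here $w=\Theta(L)$, so a cell holds a number. An instruction applies any function to $O(1)$ cells in unit time. Queries and discretized answers pass through a buffer of $O(d)$ cells, and an oracle call takes time at least $d$. We regard the buffer as part of the register. The worst-case runtime is $\Omega(P+dT)$.

\paragraph{Vector machines.} Here $w=\Theta(dL)$, so a cell holds a vector. An operation is an oracle call or any function of $O(1)$ cells. Gradient descent, momentum methods and conjugate gradient use $O(1)$ such operations per query.

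\medskip
We also consider the \emph{feasibility problem}: find a point of an unknown convex subset of the unit ball that contains a ball of radius $\epsilon$. The oracle confirms membership or returns a unit normal of a separating hyperplane. It is \emph{fixed} if its answer depends only on the query point. It is \emph{history dependent} if its choice among valid hyperplanes may depend on earlier queries, as in \citet{yb26}. In both cases the set is chosen in advance.

\section{Current Knowledge}
Memory lower bounds for \eqref{eq:problem} began with \citet{mssv22} and were strengthened by \citet{bzj23a}, \citet{cp23} and \citet{mns26}. The last of these shows that deterministic methods with $M=o(d^2/\log d)$ bits need $\tilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$ queries. For feasibility the known bounds are superpolynomial \citep{b24,yb26}. They do not transfer to \eqref{eq:problem}, where all answers must fit one convex function. None of these results restricts a method with unlimited memory.

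On the algorithmic side, \citet{bzj23b} implement Vaidya's method with $O(d^2L)$ bits and $O(dL)$ discretized queries. Keeping its state in external memory and rewriting it in every iteration gives, for $w\le d^2L$,
\begin{equation}\label{eq:upper}
T=O(dL),\qquad P=O(d^3L^2/w).
\end{equation}
\citet[Conjecture 1.7]{jlsw20} conjectured that feasibility requires time $\Omega(d^3L)$.

The closest work is that of \citet{og26}, who propose lower bounds for feasibility with a fixed oracle. Their bound is $\Omega(d^2L\min\{d,L\})$ for deterministic algorithms. For randomized algorithms it is $\tilde\Omega(d^{7/3}L)$, or $\tilde\Omega(d^{5/2}L)$ under an optimal query budget, once $L$ exceeds an unquantified function of $d$. They do not give runtime lower bounds for \eqref{eq:problem}. Their machine has exact real cells and only semialgebraic instructions, so it is incomparable with ours. In the cell-probe model, \citet{cgl15} proved lower bounds for exact online matrix--vector multiplication over large finite fields.

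\section{Results}
Below, $c>0$ and $C$ are absolute constants. We assume that $d\ge C$, that $C\log d\le L\le 2^{d^{1/4}}$, and that the register has $M\le c\,d^2L$ bits.

\begin{theorem}\label{thm:main}
Every deterministic algorithm that solves \eqref{eq:problem} has
\[
T\ge \frac{c\,d^2L}{\ell^4}\qquad\text{or}\qquad P\ge\frac{c\,dL}{\ell^3}\,\Delta .
\]
\end{theorem}

Substituting the two cell sizes gives the following.

\begin{corollary}\label{cor:main}
Let $L\le d^{O(1)}$, and consider deterministic algorithms that solve \eqref{eq:problem}.
\begin{enumerate}
\item A word machine needs time $\Omega(d^2L\min\{d,L\}/\log^4d)$. If $\epsilon\le2^{-d}$ this is $\tilde\Omega(d^3\log1/\epsilon)$, and a query-optimal method needs amortized time $\tilde\Omega(d^2)$ per query.
\item A vector machine needs $\Omega(d^2L/\log^4d)$ operations, at every accuracy $\epsilon\le d^{-C}$. A query-optimal method needs $\tilde\Omega(d)$ of them per query, amortized.
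\end{enumerate}
\end{corollary}

By \eqref{eq:upper}, these counts of memory accesses are optimal up to $O(\log^4 d)$, in the first case when $L\ge d$. Taking $P=0$ also shows that reducing the memory of Vaidya's method by a large enough constant factor costs a factor $\tilde\Omega(d)$ in queries.

\begin{theorem}\label{thm:rand}
Every randomized algorithm that solves the feasibility problem with probability $2/3$ has $T\ge c\,Rd/\ell$ or $P\ge c\,R\Delta$. Here $R=dL/\ell$ if it must handle history-dependent oracles, and $R=L\sqrt{d/\ell}$ if it need only handle fixed ones.
\end{theorem}

For word machines with $L\ge d$, the first case gives time $\tilde\Omega(d^3L)$, the order conjectured by \citet{jlsw20}. The second gives $\tilde\Omega(d^{5/2}L)$, with no query budget and an explicit accuracy threshold.

\paragraph{Idea of the proof.}
We place the solution on the graph $\{(y,z):y=Bz\}$ of a random matrix, enforced by an $\ell_\infty$ penalty as in \citet{mssv22}. Each useful direction $\xi$ is delivered as $(r,\,B^\top r+\xi)$ for a very large random $r$. This masking device appears in \citet{og26}. Our proof has two further parts.

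First, recovering even a small constant fraction of $\xi$ takes $\Omega(\Delta)$ probes. This remains true if a party who knows everything supplies $\Omega(d)$ bits of hints (Appendix~\ref{app:comm}).

Second, we build a resisting oracle whose answers can be computed from the masked vector, such hints, and a few stored vectors. It uses one fresh $\xi$ per round, and stays consistent with a single convex function for $\tilde\Omega(dL)$ rounds (Appendices~\ref{app:oracle} and~\ref{app:main}). Each round costs the algorithm $\tilde\Omega(d)$ queries or $\Omega(\Delta)$ probes.

\section{Challenges}
Our bounds leave three gaps.

\paragraph{Question 1} What is the randomized runtime complexity of \eqref{eq:problem}? The proof of Theorem~\ref{thm:main} relies on determinism.

\paragraph{Question 2} Is the randomized exponent for feasibility with a fixed oracle $5/2$, $3$, or in between?

\paragraph{Question 3} Do query-optimal word machines need time $d^{1+\Omega(1)}$ per query when $\epsilon=d^{-O(1)}$? Our argument cannot certify more probes per round than the $O(dL)$ bits in one gradient.

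\begin{thebibliography}{99}\small
\bibitem[Blanchard(2024)]{b24} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
\bibitem[Blanchard et~al.(2023a)]{bzj23a} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. arXiv:2302.04963, 2023a.
\bibitem[Blanchard et~al.(2023b)]{bzj23b} M.~Blanchard, J.~Zhang, and P.~Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023b.
\bibitem[Bubeck et~al.(2019)]{bjlls19} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
\bibitem[Chen and Peng(2023)]{cp23} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.
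\bibitem[Clifford et~al.(2015)]{cgl15} R.~Clifford, A.~Gr{\o}nlund, and K.~G. Larsen. New unconditional hardness results for dynamic and online problems. arXiv:1504.01836, 2015.
\bibitem[Davidson and Szarek(2001)]{ds01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem[Fredman et~al.(1984)]{fks84} M.~Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM}, 31, 1984.
\bibitem[Jiang et~al.(2020)]{jlsw20} H.~Jiang, Y.~T. Lee, Z.~Song, and S.~C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. arXiv:2004.04250, 2020.
\bibitem[Marsden et~al.(2022)]{mssv22} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.
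\bibitem[Menart et~al.(2026)]{mns26} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Miltersen et~al.(1998)]{mnsw98} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57, 1998.
\bibitem[Nemirovski(1994)]{n94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem[Nemirovsky and Yudin(1983)]{ny83} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Obozov and Gasnikov(2026)]{og26} M.~Obozov and A.~Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem[Spencer(1977)]{s77} J.~Spencer. Balancing games. \emph{J. Combin. Theory Ser. B}, 23, 1977.
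\bibitem[Woodworth and Srebro(2019)]{ws19} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.
\bibitem[Yao(1981)]{yao81} A.~C. Yao. Should tables be sorted? \emph{J. ACM}, 28, 1981.
\bibitem[Yu and Blanchard(2026)]{yb26} J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\end{thebibliography}

\appendix

\section{Communication Lower Bound}\label{app:comm}
Let $\eta$ be a small constant, and put $\theta=\eta^2$, $\sigma=1/\eta$ and $m=\lfloor\eta^2n\rfloor$. Let $G_1,\dots,G_J\in\R^{m\times n}$, $\omega_1,\dots,\omega_J\in\R^m$ and $\xi\in\R^n$ have independent standard Gaussian entries. Define
\begin{equation}\label{eq:mask}
B=\frac1{\sqrt n}\sum_{j=1}^J\theta^jG_j,\qquad r=\sigma\sqrt{\frac nm}\sum_{j=1}^J\theta^{-j}\omega_j,\qquad g=B^\top r+\xi .
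\end{equation}
Alice holds $X=(\omega,g)$, where $\omega=(\omega_1,\dots,\omega_J)$. Bob holds $Y=(G_1,\dots,G_J)$. A referee sees both.

A \emph{protocol} is a finite binary tree. Each internal node belongs to one of the three parties, who chooses the next bit as a function of what that party sees. The leaf reached is the transcript $\tau$. Alice then outputs $\hat\xi=\hat\xi(X,\tau)$, and she \emph{wins} if
\[
\|\xi-\hat\xi\|^2\le\norm{\xi}^2-n/100 .
\]

We use two standard facts. The first is the Donsker--Varadhan inequality, $\E_pf\le \mathrm{KL}(p\|q)+\ln\E_qe^f$. The second is that the $m$ singular values of a standard Gaussian $m\times n$ matrix satisfy $\E s_{\min}\ge\sqrt n-\sqrt m$ and $\E s_{\max}\le\sqrt n+\sqrt m$ \citep{ds01}.

\begin{lemma}\label{lem:comm}
There are absolute constants $\eta,c_0\in(0,1/100)$ such that the following holds for all large $n$ and all $J\ge1$. If on every path Alice sends at most $c_0nJ$ bits, Bob at most $c_0n^2J$ bits, and the referee at most $c_0n$ bits, then Alice wins with probability at most $1/100$.
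\end{lemma}

\begin{proof}
Suppose she wins more often. With one more bit from the referee she can output $0$ whenever she would lose, so we may assume
\begin{equation}\label{eq:gain}
\E\|\xi-\hat\xi\|^2\le(1-10^{-4})n .
\end{equation}
Take $c_0=\eta^4$. Let $h=c_0n+1$, $k=\lfloor\eta m\rfloor$ and $V=\sigma^2(1-\theta^2)^{-2}+2$. Information is measured in nats, and $\mathrm h$ denotes differential entropy. Constants in $O(\cdot)$ are absolute, and $n$ is large in terms of $\eta$.

\emph{Step 1: a digit about which little is said.} We split information across precision levels by the chain rule, as \citet{yb26} do for memory states. Let
\[
\alpha_j=I(\omega_j;\tau\mid Y,\omega_{>j}),\qquad \beta_j=I(G_j;X,\tau\mid G_{<j}).
\]
Given $Y$, the transcript is determined by the bits of Alice and the referee. Hence $\sum_j\alpha_j\le c_0nJ+h$. Also $\E\norm g^2\le nV\theta^{-2J}$, so
\[
\sum_j\beta_j\le I(Y;g\mid\omega)+H(\tau)\le\frac n2\ln(V\theta^{-2J})+3c_0n^2J+1 .
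\]
By averaging, we can fix $j$ with
\begin{equation}\label{eq:digit}
\frac{\alpha_j}{k}+\frac{2\beta_j}{nk}=O(\eta).
\end{equation}

Write $B_{<j}$, $r_{\le j}$ and $r_{>j}$ for the corresponding partial sums in \eqref{eq:mask}. Let $\nu\in\R^n$ be an independent standard Gaussian, and set
\[
U=B^\top r_{>j}+\eta\nu,\qquad Z=(G_{<j},\omega_{>j},U).
\]
From $X$ and $Z$ one can compute
\begin{equation}\label{eq:W}
W(X,Z)=g-U-B_{<j}^\top r_{\le j}=\frac{\sigma}{\sqrt m}\sum_{i\ge j,\ l\le j}\theta^{i-l}G_i^\top\omega_l+\xi-\eta\nu .
\end{equation}
The terms are uncorrelated and $\E\|G_i^\top\omega_l\|^2=mn$, so $\E\norm W^2\le nV$.

Conditionally on $(Y,Z,\tau)$, draw $k$ independent copies $X_1,\dots,X_k$ of $X$. Each $(X_i,Y,Z,\tau)$ has the same law as $(X,Y,Z,\tau)$. We bound
\[
\mathcal I=I(G_j;Z,\tau,X_1,\dots,X_k)
\]
from both sides.

\emph{Step 2: upper bound.} Since $\omega_{\le j}$ is independent of $(Y,Z)$,
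\[
I(X;Y\mid Z)=I(g;Y\mid\omega,Z)\le \mathrm h(W)-\mathrm h(\xi)\le\frac n2\ln V .
\]
Now condition on the bits of $\tau$ one at a time. A bit that is a function of $X$ alone or of $Y$ alone, given the earlier bits, cannot increase the conditional mutual information of $X$ and $Y$. A bit of the referee increases it by at most $\ln 2$. Thus $I(X;Y\mid Z,\tau)\le\frac n2\ln V+h$. By conditional independence of the copies,
\[
I(G_j;X_1,\dots,X_k\mid Z,\tau)\le I(Y;X_1,\dots,X_k\mid Z,\tau)\le k\Big(\frac n2\ln V+h\Big).
\]
Next, $U+W$ is a function of $(X,G_{<j})$, so
\[
I(G_j;Z,\tau)\le\beta_j+I(Y;U\mid X,\tau,G_{<j})\le\beta_j+\mathrm h(W)-\mathrm h(\eta\nu)\le\beta_j+\frac n2\ln\frac V{\eta^2}.
\]
Adding these bounds, and using \eqref{eq:digit} and $V=\sigma^2(1+O(\eta))$, gives
\begin{equation}\label{eq:Iup}
\frac{2\mathcal I}{nk}\le\ln\sigma^2+O(\eta).
\end{equation}

\emph{Step 3: the copies point in different directions.} Let $\Omega\in\R^{m\times k}$ have as its $i$-th column the $\omega_j$-component of $X_i$. Given $(Y,Z,\tau)$, the columns are i.i.d. Their common law has expected divergence $\alpha_j$ from the standard Gaussian, because $\nu$ is independent of $(X,Y)$.

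Let $\pi_i$ be the squared distance from column $i$ to the span of the earlier columns. If column $i$ were standard Gaussian, $\pi_i$ would be chi-squared with $m-i+1$ degrees of freedom, and its $(-k)$-th moment would be $\prod_{l=1}^k(m-i+1-2l)^{-1}\le(m-3k)^{-k}$. Donsker--Varadhan with $f=-k\ln\pi_i$ therefore gives $\E\ln\pi_i\ge\ln(m-3k)-\alpha_j/k$. Summing over $i$,
\begin{equation}\label{eq:gram}
\frac1k\,\E\ln\det\Big(\frac{\Omega^\top\Omega}m\Big)\ge\ln(1-3\eta)-\frac{\alpha_j}k\ge-O(\eta).
\end{equation}

\emph{Step 4: lower bound.} Let $D=\frac\sigma{\sqrt m}\Omega^\top G_j$. Let $\hat D$ be the matrix with rows $W(X_i,Z)-\hat\xi(X_i,\tau)$. In the double sum in \eqref{eq:W}, the terms other than $i=l=j$ have total second moment at most $4\theta^2\sigma^2n=4\eta^2n$. By \eqref{eq:gain} and the triangle inequality,
\[
\E\|D-\hat D\|_F^2\le nk\chi^2,\qquad\text{where }\chi=\sqrt{1-10^{-4}}+3\eta .
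\]
Let $p_0$ be the density that $D$ would have, given $\Omega$, if $G_j$ were replaced by an independent standard Gaussian matrix. Let $p_1$ be the density of $\mathcal N(\hat D,\chi^2I)$. After that replacement, $p_1(D)/p_0(D)$ has mean one. So Donsker--Varadhan gives
\begin{align*}
\mathcal I&\ge\E\ln\frac{p_1(D)}{p_0(D)}\\
&=\frac n2\,\E\ln\det\Big(\frac{\sigma^2}m\Omega^\top\Omega\Big)-nk\ln\chi-\frac{\E\|D-\hat D\|_F^2}{2\chi^2}+\frac12\E\norm{\Proj_{\spn\Omega}G_j}_F^2 .
\end{align*}
The last expectation is at least $k\,\E s_{\min}(G_j)^2\ge nk(1-2\eta)$. With \eqref{eq:gram}, we get
\[
\frac{2\mathcal I}{nk}\ge\ln\sigma^2-\ln\chi^2-O(\eta)\ge\ln\sigma^2+10^{-4}-O(\eta).
\]
For small enough $\eta$ this contradicts \eqref{eq:Iup}.
\end{proof}

From now on $n=\lfloor d/2\rfloor$, $J=\lfloor L/(10\log_2 (1/\theta))\rfloor=\Theta(L)$ and $\Lambda=2^{L/8}$. Markov's inequality gives
\begin{equation}\label{eq:norms}
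\Pr(\norm B>1)\le4\theta,\qquad \Pr(\norm r_1>\Lambda)\le2\sigma n\,2^{-L/40}.
\end{equation}
We will choose a small constant $c_1$ in terms of $\eta$, then $c$ small in terms of $c_1$, and finally $C$ large. We set $b=\lfloor c_1n/\ell\rfloor$.

\section{Analysis of the Resisting Oracle}\label{app:oracle}
This appendix describes one \emph{epoch} of the adversary, in $\R^n$ and without masking. The parameters are
\[
\bar T=(dL)^2,\quad \delta=2^{-\lceil10\ell\rceil},\quad \kappa=b^{-1/2},\quad\lambda=100\ln(2\bar T),\quad N=\Big\lfloor\frac b{500\lambda}\Big\rfloor=\Theta\Big(\frac d{\ell^2}\Big).
\]
Our assumptions on $L$ ensure that $N\ge1$ and $\lambda\kappa\le1/2$. Square brackets denote rounding each coordinate toward zero to a multiple of $\delta^2$. Thus $\norm{[v]}\le\norm v$ and $\norm{[v]-v}\le\delta$.

The adversary receives points $z_i\in\R^n$ with increasing indices $1\le i\le\bar T$. They are grouped into at most $N$ nonempty \emph{rounds} of at most $b$ points each. It answers $z_i$ with an affine function $l_i$. At the end of round $t$ it fixes a vector $v_t$, and its final target is $z^*=-\sum_tv_t$.

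Let $\Pi_t$ be the orthogonal projection onto $\spn(v_1,\dots,v_{t-1})^\perp$. For $z_i$ in round $t$, the answer is a tilted tangent of
\[
Q_i(z)=\tfrac12\norm{\Pi_tz}^2-t\kappa^2+\delta_i(1+\norm z^2),\qquad\delta_i=2\delta(\bar T+1-i).
\]
The decreasing offsets go back to \citet{n94}, and the first term plays the role of the wall of \citet{bjlls19}. The weights in Algorithm~\ref{alg:round} form the exponential potential of \citet{s77}. They keep later vectors $v_j$ from spoiling earlier answers.

\begin{algorithm}[ht]
\caption{Round $t$ of an epoch, using a vector $\xi\in\R^n$}\label{alg:round}
\begin{algorithmic}
\STATE The list $\mathcal U$ is empty when the epoch starts. A vector $u$ that entered it in round $t(u)$ now has weight $\exp\big(-\lambda\langle u,\sum_{t(u)<j<t}v_j\rangle\big)$.
\STATE Let $q_t$ be the weighted average of $\mathcal U$, or $0$ if $\mathcal U$ is empty.
\STATE Initialize $S=\spn(v_1,\dots,v_{t-1},[q_t])$. As $S$ grows, maintain its Gram--Schmidt basis $\{e\}$ and
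\STATE \qquad $a=\Proj_{S^\perp}\xi/\sqrt n$, \qquad $\hat\xi=\sqrt n\sum_e\big[\inner\xi e/\sqrt n\big]\,e$.
\FOR{each point $z_i$ of the round}
\STATE Add $z_i$ to $S$.
\STATE The \emph{test vectors} are the members of $\mathcal U$, and $\Pi_t(z_k-z_i)$ for $z_k$ from earlier rounds.
\WHILE{some test vector $u$ has $|\inner au|>\kappa\norm u$}
\STATE Add the first such $u$ to $S$. Call this a \emph{correction}.
\ENDWHILE
\STATE Set $a_i=a$ and $\tilde a_i=(\xi-\hat\xi)/\sqrt n$.
\STATE Answer with $l_i(z)=Q_i(z_i)+\inner{\nabla Q_i(z_i)}{z-z_i}+\inner{\tilde a_i}z$.
\ENDFOR
\STATE Set $v_t=[a]$.
\STATE For each $i$ in the round and each nonzero $u\in\{a_i,\Pi_tz_i\}$, append $[u/\norm u]$ to $\mathcal U$.
\end{algorithmic}
\end{algorithm}

Note that $\norm{\tilde a_i-a_i}\le\delta$. Call a round \emph{safe} if $3n/4\le\norm\xi^2\le4n$ and, at its end, $\norm{\Proj_S\xi}^2\le n/4$. Throughout a safe round, $1/2\le\norm a^2\le4$.

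\begin{lemma}\label{lem:epoch}
If all rounds of the epoch are safe, then $\norm{z^*}\le2N$, and for every $i$ in the epoch:
\begin{enumerate}
\item[(i)] $l_i(z)\le3(1+\norm z^2)$ for all $z$;
\item[(ii)] $l_i(z_i)\ge-1/100+\delta\norm{z_i}^2$;
\item[(iii)] $l_i(z_k)\le l_k(z_k)-\delta$ for all $k<i$ in the epoch;
\item[(iv)] $l_i(z)\le-1/4$ whenever $\norm{z-z^*}\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $z^*$ holds because $\norm{v_t}\le 2$. Let $z_i$ belong to round $t$. Part (i) follows from $l_i(z)\le Q_i(z)+(2+\delta)\norm z$. Since $a_i\perp z_i$,
\begin{equation}\label{eq:own}
l_i(z_i)\ge Q_i(z_i)-\delta\norm{z_i}.
\end{equation}
Together with $N\kappa^2\le1/100$ and $\delta_i\ge2\delta$, this gives (ii).

For (iii), let $u=\Pi_t(z_k-z_i)$. The vector $a_i$ is orthogonal to $z_i$ and to $v_1,\dots,v_{t-1}$, so $\inner{a_i}{z_k}=\inner{a_i}u$. Therefore
\[
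l_i(z_k)\le Q_i(z_k)-\tfrac12\norm u^2+\inner{a_i}u+\delta\norm{z_k}.
\]
If $z_k$ is in round $t$, then $\inner{a_i}u=0$. Otherwise $u$ is a test vector, so $\inner{a_i}u\le\kappa\norm u\le\frac12\norm u^2+\frac12\kappa^2$, and the offset in $Q_k$ exceeds that in $Q_i$ by at least $\kappa^2$. Also $\norm{\Pi_tz_k}$ is nonincreasing in $t$. In both cases,
\[
l_i(z_k)\le Q_k(z_k)-2\delta(1+\norm{z_k}^2)+\delta\norm{z_k}\le l_k(z_k)-\delta ,
\]
where the last step is \eqref{eq:own} for $k$.

For (iv), let $\Phi_j$ be the total weight of $\mathcal U$ at the start of round $j$. The final $a$ of round $j$ passes all tests and is orthogonal to $[q_j]$. Hence $|\inner u{v_j}|\le2\kappa$ for all $u$ then in $\mathcal U$, and $|\inner{q_j}{v_j}|\le3\delta$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\Phi_{j+1}\le(1+3\lambda\delta+4\lambda^2\kappa^2)\Phi_j+2b\le e^{5\lambda^2\kappa^2}\Phi_j+2b .
\]
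So the total weight after the last round is at most $2Nb\,e^{5N\lambda^2\kappa^2}\le2\bar Te^{\lambda/100}=e^{\lambda/50}$. In particular,
\begin{equation}\label{eq:disc}
-\Big\langle u,\sum_{j>t(u)}v_j\Big\rangle\le\frac1{50}\qquad\text{for every }u\in\mathcal U .
\end{equation}

Let $a'$ be the final $a$ of round $t$, and let $\norm{z-z^*}\le\delta$. Then $z+a'$ is within $2\delta$ of $-\sum_{j\ne t}v_j$. Both $a_i$ and $\Pi_tz_i$ are orthogonal to $v_j$ for $j<t$. Undoing the rounding in \eqref{eq:disc} costs at most $2N\delta$, so
\[
\inner u{z+a'}\le\norm u/40\qquad\text{for }u\in\{a_i,\Pi_tz_i\}.
\]
Now $\Pi_tz_i\in S$ is orthogonal to $a'$, while $\inner{a_i}{a'}=\norm{a'}^2\ge1/2$. Consequently
\begin{align*}
l_i(z)&\le\inner{\Pi_tz_i}z-\tfrac12\norm{\Pi_tz_i}^2+\inner{a_i}z+\delta_i(1+\norm z^2)+\delta\norm z\\
&\le\tfrac1{3200}-\tfrac12+\tfrac1{20}+2\delta\bar T(1+9N^2)+3N\delta\ \le\ -\tfrac14 .\qedhere
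\end{align*}
\end{proof}

\section{Runtime Lower Bound}\label{app:main}
We now prove Theorem~\ref{thm:main}. Fix an algorithm that violates both of its bounds, and treat the output $x_{T+1}$ as a final query.

Divide the iterations into rounds. A round ends after $b$ iterations, or after the iteration in which its probe count exceeds $c_1\Delta$, whichever comes first. Let $E=\lfloor L/(1000\ell)\rfloor$. For small enough $c$, the number of rounds is at most
\[
\frac{T+1}b+\frac P{c_1\Delta}+1\le NE .
\]
Group the rounds into at most $E$ epochs of $N$ rounds each, the last possibly shorter. The adversary uses one matrix $B$ throughout, and a new pair $(\omega,\xi)$ in each round. These define $r$ and $g$ by \eqref{eq:mask}.

\paragraph{The construction.}
Write $x=(y,z)\in\R^m\times\R^n$, ignoring the remaining coordinates, and let $e(x)=y-Bz$. Let $\bar x_i=(\bar y_i,\bar z_i)$ be $x_i$ rounded toward zero to multiples of $2^{-2L}$ if $\norm{x_i}\le1$, and $0$ otherwise.

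Epoch $p$ has scale $\rho_p=\delta^{2p}$, center $o_p$ and level $\gamma_p$. With $z_p^*$ the target of epoch $p$, these are
\[
o_1=0,\quad o_{p+1}=o_p+\rho_pz^*_p,\qquad \gamma_1=0,\quad\gamma_{p+1}=\gamma_p-\rho_p^3/8 .
\]
For query $i$ in epoch $p$, give $z_i=(\bar z_i-o_p)/\rho_p$ to Algorithm~\ref{alg:round} and obtain $l_i$. Choose a coordinate $j_i$ and a sign $s_i$ with $s_i\,e(\bar x_i)_{j_i}=\norm{e(\bar x_i)}_\infty$. Set $\Lambda_i=2\Lambda(\bar T+1-i)$ and
\begin{align*}
f_i(z)&=\gamma_p+\rho_p^3\,l_i\big((z-o_p)/\rho_p\big),\\
h_i^\circ(x)&=f_i(z)-\frac{\rho_p^2}{\sqrt n}\inner r{e(x)}+\Lambda_i\,s_i\,e(x)_{j_i}.
\end{align*}
Given $\hat\xi$, the vectors $\xi$ and $r$ enter $h_i^\circ$ only through
\begin{equation}\label{eq:identity}
\inner\xi{z-o_p}-\inner r{e(x)}=\inner g{z-o_p}-\inner r{y-Bo_p}.
\end{equation}
So once $r$ and $g$ are known, $h_i^\circ$ uses $B$ only through $Bo_p$ and row $j_i$. Define $h_i$ by using the right side of \eqref{eq:identity}, with these two vectors rounded to multiples of $2^{-2L}$, and then rounding the resulting coefficients in the same way.

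Let $H=8\Lambda\bar T\le2^{L/4}$ and
\[
F_i(x)=\max\Big\{\norm x-\frac12,\ \frac{h_1(x)}{10H},\ \dots,\ \frac{h_i(x)}{10H}\Big\}.
\]
The adversary answers query $i$ with $F_i(x_i)$ and a subgradient of the first maximizing term.

\begin{lemma}\label{lem:safe}
The adversary can choose $B$ with $\norm B\le1$, and then $(\omega,\xi)$ round by round, so that every round is safe and has $\norm r_1\le\Lambda$.
\end{lemma}

\begin{proof}
We simulate a round by a protocol, following the reduction of \citet{mnsw98}. Alice holds $(\omega,g)$. Bob holds $Y$ and the history before the round.

\emph{Setup.} Bob sends the current indices $i,p,t$, the register, $o_p$, the rounded $Bo_p$, and $v_1,\dots,v_{t-1},[q_t]$. Each of these vectors has $O(dL)$ bits.

If $c_1\Delta\ge1$, he also sends a prime modulo which all previously written addresses are distinct, as in \citet{fks84}. In this case $w\le d^2L$, and $P\le(dL)^2$. The product of the differences of these addresses has at most $wP^2$ prime factors, so a prime with $O(\ell)$ bits suffices. If $c_1\Delta<1$, no probe will be simulated.

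\emph{Iterations.} Alice computes $x_i$ from the register, and hence $z_i$. The parties then proceed as follows.
\begin{enumerate}
\item For each correction, the referee names the test vector. Bob sends the relevant member of $\mathcal U$ or the earlier point $\bar x_k$. Thus Alice knows $S$ and its basis exactly.
\item For every new basis vector $e$, including the initial ones, the referee sends $[\inner\xi e/\sqrt n]$, clipped to the range $\pm2$. Thus Alice knows $\hat\xi$, provided $\norm\xi^2\le4n$.
\item The referee sends $j_i$ and $s_i$, and Bob sends the rounded row. Alice computes $h_i$.
\item The referee names the maximizing term of $F_i(x_i)$. Bob sends it if it dates from an earlier round. Alice now knows the oracle's exact answer.
\item Alice runs the encoder. For each probe she sends the address modulo the prime. Bob returns the address and contents of the previously written cell with that residue, if there is one. She knows the initial memory and her own writes, so this determines the result of the probe.
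\end{enumerate}
The protocol stops when the round ends, without executing probes beyond the first $c_1\Delta$. The referee also stops it as soon as $\norm{\Proj_S\xi}^2>n/4$ and the corresponding coefficients have been sent. Alice outputs her current $\hat\xi$.

Each correction raises $\norm{\Proj_S\xi}^2$ by more than $\kappa^2n=n/b$. So we may cap the number of corrections at $b$ without affecting honest runs, and then $\dim S\le3b$. With fixed-length messages, the following bounds hold on every path of the protocol:
\begin{align*}
\text{referee:}&\quad O(b\ell)=O(c_1d),\\
\text{Alice:}&\quad O(b+c_1\Delta\ell)=O(c_1dL),\\
\text{Bob:}&\quad M+O(b\,dL+c_1\Delta w)=M+O(c_1d^2L).
\end{align*}
For small $c_1$ and $c$, these are within the budgets of Lemma~\ref{lem:comm}. If $3n/4\le\norm\xi^2\le4n$ but the round is unsafe, then Alice wins the honest run, because
\[
\|\xi-\hat\xi\|^2\le\norm\xi^2-\norm{\Proj_S\xi}^2+\delta^2n\le\norm\xi^2-n/100 .
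\]

\emph{Choice of $B$.} The protocol tree and Alice's rules depend only on the algorithm. The history affects only what Bob and the referee say. There are finitely many ways to assign a bit to each of Bob's nodes. For each $Y$, let $\mathrm{val}(Y)$ be the maximum, over these assignments, of the probability over $(\omega,\xi)$ that some sequence of referee bits makes Alice win.

Let Bob use a maximizing assignment, and let the referee use a winning sequence whenever one exists. Lemma~\ref{lem:comm} then gives $\E\,\mathrm{val}(Y)\le1/100$. By Markov's inequality and \eqref{eq:norms}, some $Y$ has $\mathrm{val}(Y)\le1/10$ and $\norm B\le1$. Fix this $Y$.

After any history, honest Bob follows one such assignment. So a fresh $(\omega,\xi)$ makes Alice win with probability at most $1/10$. The conditions $3n/4\le\norm\xi^2\le4n$ and $\norm r_1\le\Lambda$ fail with probability $o(1)$. Hence some $(\omega,\xi)$ gives a safe round with $\norm r_1\le\Lambda$, and the adversary uses it.
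\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make the choices of Lemma~\ref{lem:safe}. Let $q$ be the last epoch and $o=o_{q+1}$. Put $\varsigma=2^{-L/10}$, so that $\delta\rho_p^3\ge\delta^{7E}\ge\varsigma$ for all $p\le E$. We first show that
\begin{align}
f_i(\bar z_k)&\le f_k(\bar z_k)-\varsigma&&\text{for all }k<i,\label{eq:cons}\\
f_i(o)&\le f_{T+1}(\bar z_{T+1})-\varsigma&&\text{for all }i.\label{eq:gap}
\end{align}

Within an epoch, \eqref{eq:cons} is Lemma~\ref{lem:epoch}(iii). Suppose instead that $k$ is in epoch $p$ and $i$ is in epoch $p'>p$. Then $\norm{o_{p'}-o_p}\le3N\rho_p$ and $\rho_{p'}\le\delta^2\rho_p$. By Lemma~\ref{lem:epoch}(i),
\[
f_i(\bar z_k)\le\gamma_p+\rho_p^3\Big(-\frac18+3\delta^6+3\delta^2(\norm{z_k}+3N)^2\Big)\le\gamma_p+\rho_p^3\Big(-\frac1{10}+\delta\norm{z_k}^2\Big).
\]
Comparing with Lemma~\ref{lem:epoch}(ii) for $k$ gives \eqref{eq:cons}.

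For \eqref{eq:gap}, let $i$ be in epoch $p$. We have $\norm{o-o_{p+1}}\le3N\rho_{p+1}\le\delta\rho_p$. So Lemma~\ref{lem:epoch}(iv) gives
\[
f_i(o)\le\gamma_p-\rho_p^3/4\le\gamma_q-\rho_q^3/4 .
\]
On the other hand, $f_{T+1}(\bar z_{T+1})\ge\gamma_q-\rho_q^3/100$ by (ii). This proves \eqref{eq:gap}.

Now pass to $\R^d$. We have $|\inner r{e(x)}|\le\Lambda\norm{e(x)}_\infty$ in every round, and $\Lambda_k-\Lambda\ge\Lambda_i+\Lambda$ for $k<i$. The point $x^*=(Bo,o)$ has $e(x^*)=0$ and $\norm{x^*}\le1/4$. Therefore
\begin{equation}\label{eq:lifted}
h_i^\circ(\bar x_k)\le h_k^\circ(\bar x_k)-\varsigma\quad(k<i),\qquad h_i^\circ(x^*)\le h^\circ_{T+1}(\bar x_{T+1})-\varsigma .
\end{equation}
Since $\norm{z_i}\le2/\rho_p$, we have $\norm{\nabla f_i}\le1$ and $|f_i(0)|\le1$. So the gradients and constant terms of $h_i^\circ$ and $h_i$ are bounded by $H$. On the unit ball, replacing $h_i^\circ$ by $h_i$ and $\bar x_k$ by $x_k$ changes each side of \eqref{eq:lifted} by at most $2^{-L}$.

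Let $F=F_{T+1}$. It is convex and $1$-Lipschitz. Outside the unit ball it equals $\norm x-1/2>F(0)$, so it has a minimizer inside the ball. If $\norm{x_k}\le1$, then \eqref{eq:lifted} gives $h_i(x_k)<h_k(x_k)$ for all $i>k$. Hence $F(x_k)=F_k(x_k)$ for every $k$. As $F\ge F_k$ everywhere, all answers were valid for $F$.

Finally, $F(x^*)=\max_ih_i(x^*)/(10H)\le1/5$. If $\norm{x_{T+1}}>1$, then $F(x_{T+1})>1/2$. Otherwise \eqref{eq:lifted} gives
\[
F(x_{T+1})-F(x^*)\ge\frac{\varsigma-2\cdot2^{-L}}{10H}>\epsilon .
\]
In either case the algorithm fails on $F$.
\end{proof}

\section{Randomized Lower Bound}\label{app:rand}
\begin{proof}[Proof of Theorem~\ref{thm:rand}]
In this proof let $N=b$ in the history-dependent case and $N=\lfloor\sqrt b\rfloor$ in the fixed case. Let $R'=N\lfloor L/20\rfloor=\Theta(R)$. An algorithm that violates both bounds has
\begin{equation}\label{eq:budget}
T/b+P/(c_1\Delta)\le R'/2 .
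\end{equation}
As before, we treat its output as a final query. Bars denote rounding to multiples of $2^{-2L}$.

\emph{The instance.} Draw $Y$, and independent pairs $(\omega^t,\xi_t)$ for the \emph{stages} $0\le t<R'$. These define $B$, $r_t$ and $g_t$ by \eqref{eq:mask}. Set
\[
\rho_t=\frac{(1-1/N)^t}{100N}\ge2^{-L/8},\qquad o_0=0,\qquad o_{t+1}=o_t+\frac{\rho_t\xi_t}{\sqrt n}.
\]
The feasible set is the ball of radius $\epsilon$ around $x^*=(Bo_{R'},o_{R'})$.

For $x=(y,z)$, let $u_t=z-\bar o_t$. We say $x$ \emph{passes} stage $t$ if $\norm{u_t}\le4\rho_t$ and $\inner{\xi_t}{u_t}>\rho_t\sqrt n/2$. The oracle keeps a \emph{frontier} $s$, initially $0$. On query $x$, it increases $s$ as long as $x$ passes stage $s$. If $s<R'$ afterwards, it selects a stage $t\le s$. In the history-dependent case $t=s$. In the fixed case, $t$ is the first stage that $x$ does not pass and that satisfies
\begin{equation}\label{eq:box}
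|\inner{u_t}{\xi_j}|\le5\sqrt\ell\norm{u_t}
\end{equation}
for all $t<j\le s$. Stage $s$ always qualifies. The oracle then returns the first applicable vector below, normalized:
\begin{enumerate}
\item $x$, if $\norm x>1$;
\item the row of $(I,-\bar B)$ with the largest absolute value at $x$, signed to be positive there, if $\|y-\bar Bz\|_\infty>2^{-L/2}$;
\item $(0,u_t)$, if $\norm{u_t}>4\rho_t$;
\item $(\bar r_t,-\bar g_t)$.
\end{enumerate}

\emph{The answers are valid.} Given the run so far, the vectors $\xi_j$ beyond the frontier are still independent standard Gaussians. Also $\sum_{j>t}\rho_j\le N\rho_t$ and $\sum_{j>t}\rho_j^2\le N\rho_t^2$. Use \eqref{eq:norms}, Gaussian tail bounds and a union bound over $O((dL)^4)$ events. For small $c_1$, all of the following hold with probability at least $9/10$.
\begin{itemize}
\item $\norm B\le1$, and for all $t$, $\norm{r_t}_1\le\Lambda$ and $0.9n\le\norm{\xi_t}^2\le1.1n$.
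\item In the fixed case, every query satisfies \eqref{eq:box} for all $t\le s<j$.
\item For every query and its selected stage $t$,
\begin{equation}\label{eq:future}
|\inner u{o_{R'}-o_{t+1}}|\le\rho_t\norm u/10\qquad\text{for }u\in\{u_t,\xi_t\}.
\end{equation}
\end{itemize}
To see \eqref{eq:future} for $u=\xi_t$, or for $u=u_s$, note that the inner product is conditionally Gaussian with variance at most $\rho_t^2\norm u^2c_1/\ell$. For $u=u_t$ in the fixed case, summing \eqref{eq:box} bounds it by $5N\sqrt{\ell/n}\,\rho_t\norm u\le5\sqrt{c_1}\,\rho_t\norm u$.

On this event $\norm{x^*}\le1/10$, and each returned vector $v$ satisfies $\inner v{x-x^*}>\epsilon\norm v$. This is immediate for answers 1 and 2. For answer 3, \eqref{eq:future} gives $\inner{u_t}{z-o_{R'}}\ge2\rho_t\norm{u_t}$. For answer 4, $x$ does not pass stage $t$, so before rounding
\begin{align*}
\inner v{x-x^*}&=\inner{r_t}{y-Bz}+\inner{\xi_t}{o_{R'}-z}\\
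&\ge-2\Lambda2^{-L/2}+(0.9-0.11-0.5)\rho_t\sqrt n\ \ge\ \rho_t\sqrt n/4 ,
\end{align*}
while $\norm v\le3\Lambda$. Thus every query made before the frontier reaches $R'$ is infeasible and is correctly separated.

In the fixed case, on the same event, the selected stage is unchanged if we require \eqref{eq:box} for all $t<j<R'$. That rule depends on $x$ alone. In both cases we obtain a legitimate oracle by substituting a correct answer wherever the rule is undefined or invalid.

\emph{The frontier moves slowly.} Call stage $s$ \emph{cheap} if the frontier moves past it, and the iterations answered with frontier $s$ number at most $b$ and make at most $c_1\Delta$ probes. Fix the algorithm's coins and the draws of all earlier stages. The history until the frontier reaches $s$ is then a function of $Y$.

Simulate the following iterations as in Lemma~\ref{lem:safe}, for at most $b$ answers and $c_1\Delta$ probes. Alice holds $(\omega^s,g_s)$. Bob first sends the iteration number, the register, $\bar o_s$ and the prime. For each query, the referee uses $O(\ell)$ bits to say whether it passes stage $s$, and if not, which answer applies. Bob supplies any row of $\bar B$, center $\bar o_t$, or vector $(\bar r_t,-\bar g_t)$ with $t<s$ that is needed. The budgets of Lemma~\ref{lem:comm} hold as before.

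When a query passes stage $s$, Alice outputs $\hat\xi=\sqrt n\,u_s/(32\rho_s)$. Then
\[
\|\xi_s-\hat\xi\|^2\le\norm{\xi_s}^2-n/32+n/64 ,
\]
so she wins. Hence each stage is cheap with probability at most $1/100$.

By \eqref{eq:budget}, the frontier can reach $R'$ only if at least half of the stages are cheap. By Markov's inequality this has probability at most $1/50$. So with probability at least $9/10-1/50$, the instance is legitimate and the output is infeasible. This contradicts success probability $2/3$ on every instance.
\end{proof}

\end{document}
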